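# A Data-Rate Theorem for Wearing Channels: Fractional Dimensions and the Price of Age-Based Renewal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Gaussian process is tracked through finite packets sent over an acknowledged erasure channel. The channel degrades with time and use, and renewing it causes downtime. Which processes can be tracked with bounded mean-square error? We give an explicit necessary and sufficient condition. It covers plants of any order, all causal codes, and all schedules based on information common to the sensor and the receiver. Classical data-rate conditions compare volume growth with capacity in finitely many integer dimensions. Under wear, the comparison must hold in every *real* dimension between one and the number of unstable modes, and in general none of these inequalities can be dropped. A renewal threshold that rises with the effective dimension of the receiver's uncertainty attains the limit. Stationary policies based on the ages of information and of the channel always support half of the stabilizable growth rates, and in the worst case they support no larger fraction.

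## I. Introduction

### A. Motivation and Contributions

A link that degrades with use may have to be taken out of service, and an unstable process keeps diverging while the link is down. Luo, Stamatakis, Simeone, and Pappas [1] modeled this conflict and asked when a sensor should transmit and when it should renew the channel. Their packets carry real vectors, and their policies depend on the *Age of Information* (AoI) and the *Age of Channel* (AoC).

Before the estimation cost can be optimized, one must know whether it can be made finite. We settle this question for packets of any finite length, assuming perfect acknowledgments and schedules that both ends can compute. Our contributions are the following.

1. **An exact condition.** Let $H(d)$ be the growth rate of $d$-dimensional volume under the plant, interpolated linearly between integers. We find an explicit capacity function $\Gamma(d)$ such that the error can be kept bounded if and only if $H(d)<\Gamma(d)$ for all real $d$ between one and the number of unstable modes (Theorem 1).
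2. **Fractional dimensions are indispensable.** For each real $d_0$ in this range, some plant and wear law violate the inequality at $d_0$ and nowhere else (Theorem 2).
3. **When to renew.** The limit is attained by an AoC threshold that is nondecreasing in the effective number of poorly known modes (Proposition 3 and Sec. III-C).
4. **The price of using only the two ages.** Stationary AoI/AoC policies always support half of the stabilizable growth rates. The constant $1/2$ is optimal over plants and wearing channels, even with randomization (Theorem 3).

We also record the threshold for the unlimited packets of [1], which shows that the sufficient condition of [1, Lemma 3] needs correction.

### B. Related Work

Channels that wear out have been studied for throughput [2], freshness [3], and estimation [1]. The survey [4] covers other use-dependent channels. We know of no earlier data-rate theorem for channels with wear and renewal.

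Over a noiseless link, mean-square stability is governed by the sum of the unstable log-eigenvalues [5]. Minero, Franceschetti, Dey, and Nair [6] treated i.i.d. rates. For vector plants they obtained entropy-power necessary conditions indexed by invariant subspaces, and sufficient conditions that do not match them in general. Markov channels are treated in [7], [8]. Xu, Mo, and Xie [9] closed the analogous gap for two-dimensional plants over a lossy Gaussian channel by scheduling the modes adaptively. Sahai and Mitter [10] characterized vector stabilization through an anytime rate region and used one queue per mode. The explicit conditions in [5]–[9] concern channels whose evolution the user cannot influence, and they involve integer dimensions only.

We borrow several tools. The converse builds on the entropy-power recursion of [5], [6]. The scheme uses per-mode queues [10], a zooming quantizer [5], [11], and an exponential scheduling potential in the spirit of [12]. The per-slot quantity in our formula is an effective capacity [13]. The interpolation defining $H$ is familiar from dimension theory [14]. The new step is to show that these interpolated volumes are exactly the obstructions that arise when one renewal policy must serve all modes.

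## II. System Model and Problem Formulation

### A. System Setup

We use the model of [1] with packets of $r$ bits. Logarithms and entropies are in base two.

*1) Process:* The state $\mathbf x[k]\in\mathbb R^l$ and its measurement obey

$$\mathbf x[k+1]=\mathbf A\mathbf x[k]+\mathbf w[k],\qquad \mathbf y[k]=\mathbf C\mathbf x[k]+\mathbf v[k].$$

The initial state and all noise vectors are independent, centered, and Gaussian. The noise covariances are $\mathbf Q\succeq0$ and $\mathbf R\succ0$. We assume that $(\mathbf A,\mathbf C)$ is observable and $(\mathbf A,\sqrt{\mathbf Q})$ is controllable.

List the unstable eigenvalues, with algebraic multiplicity, as $|\lambda_1|\ge\dots\ge|\lambda_\nu|\ge1$, and assume $\nu\ge1$. Put $a_i=\log|\lambda_i|$. For real $d\in[1,\nu]$, define

$$H(d)=a_1+\dots+a_{\lfloor d\rfloor}+(d-\lfloor d\rfloor)\,a_{\lfloor d\rfloor+1},\tag{1}$$

where the last term is absent for integer $d$.

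*2) Sensor:* A packet sent in slot $k$ consists of $r\ge1$ bits. It may be any function of $\mathbf y[0],\dots,\mathbf y[k]$ and of the common information defined below.

*3) Wearing channel:* The AoC $\tau$ starts at $1$. Given integers $\tau_{\rm D},\delta_{\rm R}\ge2$, there are three actions.

- *Idle* takes one slot and adds $1$ to $\tau$.
- *Transmit* takes one slot and adds $\tau_{\rm D}$ to $\tau$.
- *Renew* blocks the channel for $\delta_{\rm R}$ slots and resets $\tau$ to $1$.

A packet sent at AoC $\tau$ is delivered with probability $\theta(\tau)$, where $\theta$ is nonincreasing. The outcome is decided by fresh randomness independent of everything else, and it is acknowledged (ACK) at once and without error.

Let $b[k]\in\{0,r\}$ be the number of bits delivered in slot $k$, and let $B[k]=\sum_{j<k}b[j]$. We write

$$\theta_i=\theta(1+i\tau_{\rm D}),\qquad i\ge0.$$

*4) Receiver:* The common information $\mathcal F[k]$ consists of an independent shared random seed and of the actions, ACKs, and delivered packets before slot $k$. The receiver estimates $\mathbf x[k]$ from $\mathcal F[k]$, with error $\mathbf e[k]$. The AoI $\delta$ starts at $1$, returns to $1$ after each delivered packet, and otherwise grows by one per slot.

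### B. Problem Formulation

A *policy* selects each action as a function of $\mathcal F[k]$. A *code* specifies the packets and the estimates.

**Definition 1 (Stabilizability).** The system is stabilizable if some policy and code achieve

$$J:=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|\mathbf e[k]\|^2<\infty.$$

**Definition 2 (Age-based policy).** A policy is age-based if each action is drawn from a time-invariant distribution that depends only on the current pair $(\tau,\delta)$.

*Discussion of the model:*

(1) Our policies include all those of [1], and they may also use the contents of delivered packets. Actions may not depend on undelivered measurements, so signaling through timing is excluded.

(2) The energy costs in [1] are bounded, and each decision epoch lasts between $1$ and $\delta_{\rm R}$ slots. Neither energy costs nor averaging over epochs therefore affects finiteness of the cost.

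## III. Main Results

### A. Existence of a Stabilizing Policy

Define the effective payload of one transmission in dimension $d$ by

$$g_d(\theta)=-\frac d2\log\!\big(1-\theta+\theta\,2^{-2r/d}\big)=\min_{0\le t\le1}\Big[rt+\frac d2D(t\|\theta)\Big],\tag{2}$$

where $D$ is the binary relative entropy. The second expression is the Gibbs variational formula. Thus $g_d(\theta)$ is nondecreasing in $\theta$, and it is nondecreasing and concave in $d$.

For a cycle of $n$ transmissions followed by one renewal, set

$$\Gamma_n(d)=\frac1{n+\delta_{\rm R}}\sum_{i=0}^{n-1}g_d(\theta_i),\qquad \Gamma(d)=\sup_{n\ge1}\Gamma_n(d).\tag{3}$$

**Theorem 1.** *The system of Sec. II is stabilizable if and only if*

$$\boxed{\,H(d)<\Gamma(d)\quad\text{for every real }d\in[1,\nu].\,}\tag{4}$$

*If (4) holds, a policy driven by ACKs alone achieves $\sup_k\mathbb E\|\mathbf e[k]\|^2<\infty$ with a suitable code. If (4) fails, there is $c>0$ such that every policy and code satisfy $\mathbb E\|\mathbf e[k]\|^2\ge ck$ for all multiples $k$ of $l$.*

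*Proof:* See Appendices A and B. ∎

The function $H$ is linear between integers, and each $\Gamma_n$ is concave. For a fixed renewal period it would therefore suffice to check integer $d$. The same is true without wear: for constant $\theta$ we have $\Gamma(d)=g_d(\theta)$, and Theorem 1 shows that the integer conditions are exact.

Under wear, the supremum in (3) need not be concave. One period may control the length of the receiver's uncertainty region, and another may control its area. A stabilizing policy must control both at once, and hence all their weighted geometric means. These means are the fractional volumes in (4).

**Theorem 2.** *Fix $r,\tau_{\rm D},\delta_{\rm R}$, an integer $\nu\ge2$, and a real $d_0\in[1,\nu]$. There are a wear law and a diagonal plant of order $\nu$ for which $H(d)<\Gamma(d)$ holds at every $d\in[1,\nu]$ except $d_0$. This system is not stabilizable.*

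*Proof:* See Appendix C. ∎

The phenomenon requires finite packets. With unlimited packets, only the largest eigenvalue matters.

**Proposition 1.** *In the model of [1], where a packet carries the entire Kalman estimate, a plant with spectral radius $\rho(\mathbf A)\ge1$ is stabilizable if and only if*

$$\rho(\mathbf A)^{2(n+\delta_{\rm R})}\prod_{i=0}^{n-1}(1-\theta_i)<1\quad\text{for some }n\ge1.\tag{5}$$

*Proof:* See Appendix C. ∎

The condition $\rho^2(\mathbf A)(1-\theta_{\max})<1$ of [1, Lemma 3], where $\theta_{\max}$ is the best reliability, omits the growth of the error during downtime. It is not sufficient, as Sec. IV illustrates.

Our argument also extends to random or hidden wear, apart from the case of equality.

**Proposition 2.** *Let the success probability be an arbitrary function of the actions and ACKs since the last renewal. Let $Z_n(d)$ be the minimum of $\mathbb E\,2^{-2B[n]/d}$ over ACK-driven policies started on a fresh channel, and put*

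$$\tilde\Gamma(d)=\sup_{n\ge1}\frac{-d\log Z_n(d)}{2(n+2\delta_{\rm R})}.$$

*Then $H<\tilde\Gamma$ on $[1,\nu]$ is sufficient for stabilizability, and $H\le\tilde\Gamma$ on $[1,\nu]$ is necessary.*

*Proof:* See Appendix C. ∎

### B. Monotonicity Properties

We return to the model of Sec. II. The best period in (3) follows a marginal-value rule of the kind in [15]: renew when the next transmission is worth no more than the cycle average. Define

$$n^*(d)=\min\{n\ge1:\ g_d(\theta_n)\le\Gamma_n(d)\},\tag{6}$$

with $\min\emptyset=\infty$.

**Proposition 3.**

*i. As a function of $n$, $\Gamma_n(d)$ increases up to $n^*(d)$ and is nonincreasing afterwards.*

*ii. The period $n^*(d)$ is nondecreasing in $d$.*

*Proof:* See Appendix C. ∎

When one mode dominates the error, the main danger is a run of losses, which favors early renewal. When many modes are uncertain, throughput matters more, which favors postponing the downtime.

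### C. A Structure-Aware Algorithm

The following scheme attains (4). Its constants $\bar n$, $\epsilon$, and $\bar a_i>a_i$ are specified in Appendix B.

1. *Initialization:* The sensor runs a Kalman filter and continually encodes its estimate into $\nu$ bit streams of rates $\bar a_i$. Let $D_i[k]$ count the bits of stream $i$ delivered before slot $k$. Both ends track the backlogs $q_i[k]=\bar a_ik-D_i[k]$.

2. *Dimension evaluation:* At the start of a cycle, select the first stream $i^*$ with the largest backlog $q_{\max}$. Compute the effective dimension
$$d(\mathbf q)=\sum_{i=1}^\nu 2^{-\epsilon(q_{\max}-q_i)}\in[1,\nu].\tag{7}$$

3. *Transmission:* Transmit in the next $n=\min\{n^*(d(\mathbf q)),\bar n\}$ slots. Each packet holds the oldest $r$ undelivered bits of stream $i^*$. If $q_{\max}<\bar nr$ in Step 2, send dummy packets instead.

4. *Renewal:* Renew the channel and return to Step 2.

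The channel is thus renewed at the AoC threshold $1+n\tau_{\rm D}$, which is nondecreasing in the effective dimension.

### D. The Price of Age-Based Policies

The algorithm remembers one backlog per mode. How much is lost if the policy remembers only $(\tau,\delta)$, while the code remains unrestricted?

For $0<\kappa\le1$, a *$\kappa$-scaled version* of a plant is any plant satisfying the assumptions of Sec. II whose unstable eigenvalues have moduli $|\lambda_1|^\kappa,\dots,|\lambda_\nu|^\kappa$. Its growth function is $\kappa H$.

**Theorem 3.**

*i. If a plant is stabilizable over a wearing channel, then every $\frac12$-scaled version is stabilized, with a suitable code, by the age-based policy that transmits $\delta_{\rm R}$ times and then renews.*

*ii. For every $\kappa\in(\frac12,1]$, there are a wearing channel and a stabilizable plant such that every age-based policy, with every code, has $J=\infty$ on every $\kappa$-scaled version.*

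*Proof:* See Appendix D. ∎

In the worst case, restricting to age-based policies thus replaces the tolerable eigenvalues by their square roots. The order of the plants constructed in part ii grows as $\kappa\downarrow\frac12$.

## IV. Numerical Example

*A fractional obstruction.* Let $r=8$, $\delta_{\rm R}=3$, $\theta(1)=1$, and $\theta(\tau)=7/8$ for $\tau>1$. Then $\Gamma(d)=\max\{2,\,g_d(7/8)\}$. For $\mathbf A=\operatorname{diag}(3.5,\,2)$ we obtain the following values.

| $d$ | $H(d)$ | $\Gamma(d)$ | Condition (4) |
|---|---|---|---|
| $1$ | $1.807$ | $2$ | holds |
| $4/3$ | $2.141$ | $2$ | **fails** |
| $2$ | $2.807$ | $2.961$ | holds |

The first two values of $\Gamma$ are exact because $g_d(7/8)<3d/2$. The last is $\log(2048/263)$. Renewing after every packet passes the length test, and renewing rarely passes the area test. Nevertheless, no policy and code stabilize the system.

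*Unlimited packets.* One setting in [1] has $\rho(\mathbf A)=1.1$, $\theta(\tau)=0.99e^{-0.05\tau}$, $\tau_{\rm D}=15$, and $\delta_{\rm R}=30$. The numbers $-\ln(1-\theta_i)$ begin with $2.842,\ 0.588,\ 0.236,\ 0.105$. Their cycle average is largest at $n=3$, where it equals $0.111$.

By (5), the critical spectral radius is about $1.057$. The untruncated problem therefore has infinite cost under every policy, although $\rho^2(\mathbf A)(1-\theta_{\max})=0.0121$. The policies computed in [1] for this setting concern the truncated model.

## V. Conclusions

For schedules based on common information, stable estimation over a finite-rate wearing channel is characterized by a continuum of volume inequalities. The real dimension that indexes these inequalities also tells the sensor when to renew. Stationary policies based on the AoI and AoC can lose a factor of two in growth rate, and never more. We have not addressed the minimum cost inside the stability region, or schedules that signal through their timing.

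## Appendix A: Proof of Theorem 1, Necessity

*Step 1: Choice of subspaces.* Call $m\in\{1,\dots,\nu\}$ a *corner* if $m=\nu$ or $a_m>a_{m+1}$. For each corner, the real Jordan form gives an $m\times l$ matrix $\mathbf T_m$ of full row rank with

$$\mathbf T_m\mathbf A=\mathbf A_m\mathbf T_m,\qquad|\det\mathbf A_m|=2^{H(m)}.$$

Up to the smallest corner, $H(d)/d$ is constant, while $\Gamma(d)/d$ is nonincreasing by (2). A violation of (4) below that corner therefore implies a violation at it.

We may thus restrict attention to $m_1\le d\le m_2$, where $m_1,m_2$ are consecutive corners, or $m_1=m_2=d$. Put $s=2/d$. Choose $\beta_1,\beta_2\ge0$ with sum one such that $\sum_i\beta_i/m_i=1/d$. On $[m_1,m_2]$, the ratio $H(x)/x$ is affine in $1/x$. Hence

$$\sum_i\frac{2\beta_i}{m_i}=s,\qquad\sum_i\frac{2\beta_iH(m_i)}{m_i}=sH(d).\tag{8}$$

*Step 2: A fractional entropy power.* Condition on the seed, on which none of the constants below depends. Then $\mathcal F[k]$ has finitely many atoms. Let $h_k(\cdot)$ denote differential entropy conditional on the realized atom, and define

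$$N_k^{(i)}(\mathbf z)=2^{2h_k(\mathbf T_{m_i}\mathbf z)/m_i},\qquad N_k(\mathbf z)=\prod_{i=1}^2N_k^{(i)}(\mathbf z)^{\beta_i}.$$

Write $\mathbf z_j=\mathbf x[jl]$. Then $\mathbf z_{j+1}=\mathbf A^l\mathbf z_j+\tilde{\mathbf w}_j$, where $\tilde{\mathbf w}_j$ is Gaussian and independent of $(\mathbf z_j,\mathcal F[jl])$. Its covariance is positive definite by controllability.

For $j\ge1$, the vector $\mathbf z_j$ and its projections have bounded densities and finite variances on each atom of positive probability. Their entropies are therefore finite. We set the entropy powers of $\mathbf z_0$ to zero by convention.

There are constants $c_0,c_1>0$ such that

$$N_{jl}(\mathbf z_j)\le c_1\,\mathbb E\big[\|\mathbf e[jl]\|^2\mid\mathcal F[jl]\big],\tag{9}$$

$$N_{jl}(\mathbf z_{j+1})\ge2^{slH(d)}N_{jl}(\mathbf z_j)+c_0,\tag{10}$$

$$\mathbb E\big[N_{k+1}(\mathbf z_{j+1})\mid\mathcal F[k],b[k]\big]\ge2^{-sb[k]}N_k(\mathbf z_{j+1}).\tag{11}$$

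Inequality (9) is the Gaussian maximum-entropy bound.

For (10), we use the entropy power inequality, which states that $2^{2h(\cdot)/m}$ is superadditive over independent summands in $\mathbb R^m$ [16]. It gives

$$N^{(i)}_{jl}(\mathbf z_{j+1})\ge2^{2lH(m_i)/m_i}N^{(i)}_{jl}(\mathbf z_j)+c_0.$$

Combine these two bounds using (8) and Hölder's inequality $\prod_i(u_i+c_0)^{\beta_i}\ge\prod_iu_i^{\beta_i}+c_0$.

For (11), note that $b[k]$ is independent of the process given $\mathcal F[k]$. The received content takes at most $2^{b[k]}$ values, so each entropy drops by at most $b[k]$ on average. By (8), $\log N_k$ drops by at most $sb[k]$ on average. Jensen's inequality gives (11).

*Step 3: Accounting for the policy.* Fix a horizon $K=Ll$. Define functions of the past actions and ACKs by $W[K]=1$ and

$$W[k]=\min_u\ \mathbb E\big[2^{-sb[k]}W[k+1]\mid\text{past actions and ACKs},\ u\big].$$

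Here $u$ ranges over the available actions. During downtime, the only option is to continue the renewal.

Under any policy, $W[k+1]$ is determined by $\mathcal F[k]$ and $b[k]$. By (11), $\mathbb E[W[k]N_k(\mathbf z_{j+1})]$ is therefore nondecreasing in $k$. Together with (10), this shows that $Y_j=\mathbb E[W[jl]N_{jl}(\mathbf z_j)]$ satisfies

$$Y_{j+1}\ge2^{slH(d)}Y_j+c_0\,\mathbb EW[jl].$$

Iterating and using (9), we obtain a constant $c_2>0$ such that

$$\mathbb E\|\mathbf e[K]\|^2\ge c_2\sum_{j=0}^{L-1}2^{s(K-jl)H(d)}\,\mathbb EW[jl].\tag{12}$$

*Step 4: The channel bound.* Given the actions, the AoC does not depend on the ACKs. Backward induction gives $W[k]=2^{-sG}$, where $G$ is the largest sum of $g_d(\theta(\tau))$ over the transmissions of an action sequence in slots $k,\dots,K-1$.

Split these transmissions into nonempty runs separated by renewals, of sizes $n_1,n_2,\dots$. The successive transmissions of a run have reliabilities at most $\theta_0,\theta_1,\dots$. Run $j$ thus contributes at most $(n_j+\delta_{\rm R})\Gamma(d)$. Consecutive runs are separated by at least $\delta_{\rm R}$ slots, so

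$$\sum_j(n_j+\delta_{\rm R})\le K-k+\delta_{\rm R}.\tag{13}$$

It follows that $W[k]\ge2^{-s(K-k+\delta_{\rm R})\Gamma(d)}$.

If $H(d)\ge\Gamma(d)$, every summand in (12) is at least $2^{-s\delta_{\rm R}\Gamma(d)}$. The error then grows at least linearly along multiples of $l$, and $J=\infty$. ∎

We record one consequence for Appendix D. If the policy ignores packet contents, its entire sequence of actions and ACKs is independent of the process. Conditional on that sequence, (9)–(11) hold with deterministic $b[k]$. Iterating them gives, for each corner $d$,

$$\mathbb E\|\mathbf e[K]\|^2\ge c_2\,\mathbb E\,2^{\frac2d(KH(d)-B[K])},\qquad K=l,2l,\dots\tag{14}$$

## Appendix B: Proof of Theorem 1, Sufficiency

*Step 1: Constants.* By (4), the relatively open sets $\{d:H(d)<\Gamma_n(d)\}$ cover $[1,\nu]$. Compactness gives $\bar n$ and $\gamma>0$ with $\max_{n\le\bar n}\Gamma_n\ge H+2\gamma$ on $[1,\nu]$.

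Fix an integer $I\ge\nu/\gamma$, and let $\bar a_i=(\lfloor Ia_i\rfloor+1)/I$. Define $\bar H$ from these rates as in (1), so that $\bar H\le H+\gamma$. By Proposition 3, the period $n$ chosen by the algorithm at dimension $d$ maximizes $\Gamma_n(d)$ over $n\le\bar n$. Therefore

$$\Gamma_n(d)\ge\bar H(d)+\gamma.\tag{15}$$

Put $\bar m=\bar n+\delta_{\rm R}$, $\Lambda=\bar m\bar a_1+\bar nr$, and $\epsilon=\gamma/(2\nu\Lambda^2)$. Below, $c$ denotes finite constants that do not depend on time.

*Step 2: The backlogs.* The rule for dummy packets keeps all backlogs nonnegative. We claim that

$$\sup_k\mathbb E\,2^{2q_{\max}[k]}<\infty.\tag{16}$$

Let $\Phi(\mathbf q)=\epsilon^{-1}\log\sum_i2^{\epsilon q_i}$, so that $q_{\max}\le\Phi\le q_{\max}+\epsilon^{-1}\log\nu$. Its gradient $\mathbf p$ is a probability vector with largest entry $p_{i^*}=1/d$, where $d=d(\mathbf q)$. Its Hessian is $\epsilon\ln2\,(\operatorname{diag}\mathbf p-\mathbf p\mathbf p^\top)$. Hence

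$$\Phi(\mathbf q+\mathbf u)\le\Phi(\mathbf q)+\mathbf p^\top\mathbf u+\epsilon\|\mathbf u\|_\infty^2.$$

The numbers $dp_i$ lie in $[0,1]$ and sum to $d$. Since the $\bar a_i$ are nonincreasing, $\sum_ip_i\bar a_i\le\bar H(d)/d$.

Suppose that a cycle starts at $\mathbf q$ with $q_{\max}\ge\bar nr$, delivers $B$ bits, and ends at $\mathbf q'$. Each backlog changes by at most $\Lambda$, so

$$\Phi(\mathbf q')-\Phi(\mathbf q)\le\frac{(n+\delta_{\rm R})\bar H(d)-B}{d}+\epsilon\Lambda^2.$$

The cycle starts on a fresh channel. Conditional on the past, (3) therefore gives

$$\mathbb E\,2^{-2B/d}=2^{-\frac2d(n+\delta_{\rm R})\Gamma_n(d)}.$$

By (15), the potential $V=2^{2\Phi}$ contracts in expectation by the factor $2^{-2\gamma/\nu+2\epsilon\Lambda^2}=2^{-\gamma/\nu}=:\varrho$. If instead $q_{\max}<\bar nr$, then $V(\mathbf q')$ is bounded. In both cases,

$$\mathbb E[V(\mathbf q')\mid\text{past}]\le\varrho V(\mathbf q)+c.\tag{17}$$

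Cycles start at random times, so we still have to pass to fixed slots. Let $\sigma(k)$ be the start of the cycle containing slot $k$, and define

$$Z[k]=\varrho^{(k-\sigma(k))/\bar m}\,V(\mathbf q[\sigma(k)]).$$

If $k$ is not the last slot of its cycle, then $Z[k+1]=\varrho^{1/\bar m}Z[k]$. The event that a cycle starts at $j$ and has last slot $k$ is known at time $j$. On this event we may apply (17), and $\varrho\le\varrho^{(k+1-j)/\bar m}$. Summing over these events gives

$$\mathbb EZ[k+1]\le\varrho^{1/\bar m}\,\mathbb EZ[k]+c.$$

Since $2^{2q_{\max}[k]}\le2^{2\Lambda}Z[k]/\varrho$, this proves (16).

*Step 3: The bit streams.* The Kalman estimate $\hat{\mathbf x}[k]$ has bounded error covariance. The increments $\hat{\mathbf x}[k+1]-\mathbf A\hat{\mathbf x}[k]$ are therefore centered Gaussian vectors with bounded covariances. It suffices to track $\hat{\mathbf x}$.

Choose real coordinates in which $\mathbf A$ is block diagonal, with one stable block and one block for each unstable modulus. The stable component has bounded variance and is estimated by zero.

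Consider an unstable block $\mathbf F$ of size $m$, with component $\mathbf z[k]$ and rate $\bar a$. We use the maximum norm. Since $\rho(\mathbf F)<2^{\bar a}$, there is a period $P$ such that $\bar aP$ is an integer and

$$N:=2^{\bar aP}-1\ge8\mu,\qquad\mu:=\|\mathbf F^P\|\ge1.$$

The encoder keeps a prediction $\tilde{\mathbf z}_j$ and a scale $\Delta_j$, starting from $\mathbf 0$ and $1$. Let $\psi_j=\|\mathbf z[jP]-\tilde{\mathbf z}_j\|/\Delta_j$. In slot $jP$, it forms codeword $j$ as follows.

- If $\psi_j\le1$, divide the cube of radius $\Delta_j$ about $\tilde{\mathbf z}_j$ into $N^m$ equal cubes. Name one that contains $\mathbf z[jP]$, with center $\mathbf o$. Set $\tilde{\mathbf z}_{j+1}=\mathbf F^P\mathbf o$ and $\Delta_{j+1}=\max\{1,\Delta_j/2\}$.
- If $\psi_j>1$, signal overflow. Set $\tilde{\mathbf z}_{j+1}=\mathbf F^P\tilde{\mathbf z}_j$ and $\Delta_{j+1}=4\mu\Delta_j$.

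The $N^m+1$ messages fit into $m\bar aP$ bits. These bits are divided equally among the block's $m$ streams. By slot $k$, each stream has produced at least $\bar ak$ bits, so all bits requested by the algorithm are available.

Let $\zeta_j=\|\mathbf z[(j+1)P]-\mathbf F^P\mathbf z[jP]\|$. In both cases,

$$2\psi_{j+1}\le\tfrac12\max\{1,\psi_j\}+2\zeta_j/\Delta_{j+1}\le\max\{1,\ \psi_j,\ 4\zeta_j/\Delta_{j+1}\}.$$

Put $\chi=\log(8\mu)\ge3$ and $U_j=\Delta_j\max\{1,2\psi_j\}^\chi$. In the first case, $\Delta_{j+1}\le\max\{1,U_j/2\}$. In the second, $\Delta_{j+1}\psi_j^\chi=U_j/2$. Since $\Delta_{j+1}\ge1$, we get

$$U_{j+1}\le\max\{1,\ U_j/2,\ (4\zeta_j)^\chi\}.$$

Every moment of $\zeta_j$ is bounded uniformly in $j$, and $\mathbb EU_0^2<\infty$. Thus $\sup_j\mathbb EU_j^2<\infty$. As $\Delta_j\psi_j\le U_j$,

$$\sup_j\mathbb E\|\mathbf z[jP]-\tilde{\mathbf z}_j\|^2<\infty.\tag{18}$$

*Step 4: The receiver.* In slot $k$, the receiver holds codewords $0,\dots,j-1$ of the block, where $j=\lfloor\min_iD_i[k]/(\bar aP)\rfloor$ and $i$ ranges over the block's streams. These codewords determine $\tilde{\mathbf z}_j$, and

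$$0\le k-jP\le P+q_{\max}[k]/\bar a.$$

The receiver outputs $\mathbf F^{k-jP}\tilde{\mathbf z}_j$. The ACK sequence determines $j$ and is independent of the process. By (18) and the bound $\|\mathbf F^t\|\le c\,2^{\bar at}$, the mean-square error given the ACKs is at most

$$c\Big(\sum_{t=0}^{k-jP}2^{\bar at}\Big)^2\le c'\,2^{2q_{\max}[k]}.$$

Taking expectations, using (16), and summing over the blocks completes the proof. ∎

## Appendix C: Proofs of Theorem 2 and Propositions 1–3

*Proof of Theorem 2.* Let $a=r/(1+\delta_{\rm R})$, and choose $\vartheta\in(0,1)$ with $g_{d_0}(\vartheta)=a$. Take $\theta(1)=1$ and $\theta(\tau)=\vartheta$ for $\tau>1$. Then

$$\Gamma_n(d)=\frac{(1+\delta_{\rm R})a+(n-1)g_d(\vartheta)}{n+\delta_{\rm R}},\qquad\Gamma(d)=\max\{a,\ g_d(\vartheta)\}.$$

By (2), $\partial_dg_d(\vartheta)=\frac12D(t_d\|\vartheta)$, where $t_d<\vartheta$ is the minimizer. This derivative is positive and continuous. Choose $\eta\in(0,a/\nu)$ below its minimum on $[1,\nu]$.

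Take $a_1=a-\eta(d_0-1)$ and $a_2=\dots=a_\nu=\eta$. Then $a_1>\eta$ and $H(d)=a+\eta(d-d_0)$. For $d<d_0$ we have $H(d)<a$, and for $d>d_0$ we have $H(d)<g_d(\vartheta)$. At $d_0$ we have $H=\Gamma$, so Theorem 1 rules out stability. ∎

*Proof of Proposition 1.* Write $\rho=\rho(\mathbf A)$. In [1], the error at AoI $\delta$ is

$$f(\delta)=\operatorname{Tr}\big(\mathbf A^\delta\bar{\mathbf P}(\mathbf A^\top)^\delta\big)+\sum_{t<\delta}\operatorname{Tr}\big(\mathbf A^t\mathbf Q(\mathbf A^\top)^t\big),$$

where $\bar{\mathbf P}$ is the steady-state filter covariance.

Suppose that (5) holds for $n$, and use that period. Then $\Pr[\delta[k]>t]\le c\rho_1^{-2t}$ for some $\rho_1>\rho$, uniformly in $k$. Since $f(t)\le c\rho_2^{2t}$ for any fixed $\rho_2\in(\rho,\rho_1)$, the expected error is bounded.

Suppose that (5) fails for all $n$. Apply the run decomposition behind (13) to the actions taken while all packets are lost. It shows that any $t$ consecutive slots pass without delivery with probability at least $\rho^{-2(t+\delta_{\rm R})}$.

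By controllability, a dominant left eigenvector $\mathbf u$ satisfies $\mathbf u^*\mathbf Q\mathbf u>0$. Hence $\operatorname{Tr}(\mathbf A^t\mathbf Q(\mathbf A^\top)^t)\ge c\rho^{2t}$ with $c>0$, and

$$\mathbb Ef(\delta[k])\ge c\sum_{t\le k}\rho^{2t}\Pr[\delta[k]>t]\ge c\rho^{-2\delta_{\rm R}}k.$$

The average cost is therefore infinite. ∎

*Proof of Proposition 2.* The ratio $\tilde\Gamma(d)/d$ is nonincreasing, and Steps 1–3 of Appendix A otherwise make no use of the form of the wear law. Moreover,

$$W[0]=Z_K(d)\ge2^{-s(K+2\delta_{\rm R})\tilde\Gamma(d)}.$$

If $H(d)>\tilde\Gamma(d)$, the first summand of (12) grows exponentially. This proves necessity.

For sufficiency, form a cycle as follows. Run a minimizer for $Z_n(d)$ for $n$ slots. Use the next $\delta_{\rm R}$ slots to finish any pending renewal and then idle. Finally, renew.

This cycle has the fixed length $n+2\delta_{\rm R}$ and leaves a fresh channel. Each $Z_n$ is continuous, being a minimum over finitely many deterministic policies. Appendix B now applies with these cycles, with $2\delta_{\rm R}$ in place of $\delta_{\rm R}$, and with the best $n\le\bar n$ selected at dimension $d(\mathbf q)$. ∎

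*Proof of Proposition 3.* The number $\Gamma_{n+1}(d)$ is a weighted mean of $\Gamma_n(d)$ and $g_d(\theta_n)$, with positive weights. If the test in (6) fails at $n$, then $\Gamma_{n+1}>\Gamma_n$. If it holds, then

$$g_d(\theta_{n+1})\le g_d(\theta_n)\le\Gamma_{n+1}\le\Gamma_n,$$

so it also holds at $n+1$. This proves i.

For ii, the test holds for every $d$ when $\theta_n=0$. Otherwise it reads

$$\sum_{i<n}\frac{\varphi(\omega\theta_i)}{\varphi(\omega\theta_n)}\ge n+\delta_{\rm R},\qquad\varphi(t)=-\ln(1-t),\quad\omega=1-2^{-2r/d}.$$

The function $y\mapsto\ln\varphi(e^y)=\ln\sum_{j\ge1}e^{jy}/j$ is convex for $y<0$. Since $\theta_i\ge\theta_n$, each ratio is nondecreasing in $\omega$, and hence nonincreasing in $d$. A test that holds at $d$ thus holds at all smaller dimensions. ∎

## Appendix D: Proof of Theorem 3

*Part i.* Let $G_n=\sum_{i<n}g_d(\theta_i)$. Then $G_n$ is nondecreasing and $G_n/n$ is nonincreasing. Treating $n\le\delta_{\rm R}$ and $n\ge\delta_{\rm R}$ separately gives

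$$\Gamma_n(d)\le G_{\delta_{\rm R}}/\delta_{\rm R}=2\Gamma_{\delta_{\rm R}}(d).$$

By Theorem 1, $H/2<\Gamma_{\delta_{\rm R}}$ on $[1,\nu]$. Appendix B then applies to the scaled plant with $n=\delta_{\rm R}$ in every cycle. This policy depends only on the AoC.

*Part ii.* We construct a very lossy history and an almost loss-free history that the policy cannot tell apart. The counting step is in the spirit of memory lower bounds for deterministic approximate counting [17].

*Step 1: A stabilizable system.* For an integer $M\ge4$, take

$$\tau_{\rm D}=2,\qquad\delta_{\rm R}=M^6,\qquad r=M^3+M^2,\qquad
\theta(\tau)=\begin{cases}1,&\tau\le2M^5,\\1-2^{-M},&\tau>2M^5.\end{cases}$$

Let the plant be diagonal of order $\nu=M^3-M^2$, with $a_1=M^2-3M$ and $a_2=\dots=a_\nu=1$. Then $H(d)=M^2-3M+d-1$, and both $1$ and $\nu$ are corners.

Taking $n=M^5$ in (3) gives $\Gamma(d)\ge M^2$. Letting $n\to\infty$ gives $\Gamma(d)\ge g_d(1-2^{-M})$. We check (4) on three ranges.

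- If $d\le3M$, then $H(d)<M^2$.
- If $3M\le d\le2r/M$, then (2) gives $g_d(1-2^{-M})\ge(M-1)d/2>H(d)$.
- If $d\ge2r/M$, monotonicity in $d$ gives $g_d(1-2^{-M})\ge M^3-M>H(\nu)$.

The plant is therefore stabilizable.

*Step 2: A bound on individual histories.* Suppose that an age-based policy has $J<\infty$ on a $\kappa$-scaled version. Then $\mathbb E\|\mathbf e[k]\|^2=O(k)$. By (14) and monotonicity of $B[k]$,

$$\mathbb E\,2^{\frac2d(k\kappa H(d)-B[k])}=O(k),\qquad d\in\{1,\nu\}.\tag{19}$$

Divide time into *segments*. A segment starting at AoC $\tau_0$ runs until the AoC is at least $\tau_0+\delta_{\rm R}$ or, before that happens, the policy chooses renewal. Call the state $(\tau,\delta)$ reached at this moment the *exit*. In the second case, the downtime is included in the segment.

Each segment lasts at least $\delta_{\rm R}/2$ slots. Up to the exit, the AoC increases strictly, so no state is visited twice. We may therefore realize a randomized policy by drawing in advance an independent action for every pair of a segment index and a state.

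Sum (19) over $k$ with weights $k^{-3}$. For almost every realization of the draws, both conditional expectations are then $O(k^3)$. Fix such a realization. Every $k$-slot history with $S$ deliveries and probability $\mathsf p>0$ satisfies

$$k\kappa H(d)\le rS+\frac d2\log\frac1{\mathsf p}+O(\log k),\qquad d\in\{1,\nu\}.\tag{20}$$

*Step 3: Two histories with the same exit.* Fix a segment index and its starting state. For each state $v$ reachable with positive probability up to an exit, let $\phi(v)$ be the smallest number of losses on a path from the start to $v$.

At most $\delta_{\rm R}M^2=M^8$ of the non-exit states have AoI at most $M^2$. Hence there is $j\in\{1,\dots,M^4\}$ such that at most $M^4$ of them have $\phi=j$.

Construct the *lossy history* by declaring every transmission lost, unless its state $v=(\tau,\delta)$ meets one of the following conditions:

- (a) $\theta(\tau)=1$;
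- (b) $\delta>M^2$;
- (c) $\delta\le M^2$ and $\phi(v)=j$.

A delivery or an idle slot cannot increase $\phi$, and a loss increases it by at most one. No loss occurs when $\phi=j$. Thus $\phi\le j$ along the whole lossy history.

Its exit is consequently also reached by a *clean history* with at most $M^4$ losses. Both histories start the next segment in the same state, so the construction can be repeated indefinitely.

*Step 4: Counting.* After $t$ segments, the two histories have the same total downtime $X$. They also have the same total AoC growth outside renewals, which we write as $2U$. Each contains at most $U$ transmissions. The length $k$ of either history satisfies $k\ge U+X$ and $t\le2k/M^6$.

In the lossy history, the deliveries of types (a), (b), and (c) number at most $X/M+M^5$, $k/M^2$, and $M^4t\le2k/M^2$, respectively. Also, $\log(1/\mathsf p)\le Mk$. Apply (20) with $d=1$ and divide by $kM^2$:

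$$\kappa\Big(1-\frac3M\Big)\le\Big(1+\frac1M\Big)\frac X{U+X}+\frac{3(M+1)}{M^2}+\frac1{2M}+o(1)$$

as $t\to\infty$. Since $\kappa\le1$ and $M\ge4$,

$$\kappa\le\frac X{U+X}+\frac9M+o(1).\tag{21}$$

The clean history, now of length $k$, has at most $U$ deliveries and at most $2k/M^2$ losses. Thus $\log(1/\mathsf p)\le2k/M+2^{1-M}k\le3k/M$. Apply (20) with $d=\nu$ and divide by $kM^3$. Using $H(\nu)=M^3-3M-1$, we get

$$\kappa\le\frac U{U+X}+\frac4M+o(1).\tag{22}$$

Adding (21) and (22) and letting $t\to\infty$ gives $2\kappa\le1+13/M$. This is a contradiction once $M>13/(2\kappa-1)$. ∎
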